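# Acks and Ackermann

Claude

*Autonomous unpublished manuscript*

## The Makespan of Acknowledgement-Based Backoff with Packets of Different Sizes

**Abstract.** A batch of $n$ packets with total size $V$ contends for a shared channel. Each packet knows its own size, and after each transmission it learns only whether that transmission succeeded. For equal sizes, sawtooth backoff finishes in $O(V)$ slots. For different sizes, the best bound we know of is the $O(V\log^3\log V)$ of Bender, Fineman, and Gilbert (2006). We show that the optimal worst-case expected makespan is $V\cdot 2^{\Theta(\alpha(n))}$ for all $V\ge 2n$, where $\alpha$ is the inverse Ackermann function. In particular, no protocol in this model has constant throughput on all batches. Our algorithm knows neither $n$ nor $V$. Our lower bound holds even if packets know both, have identifiers, and share random bits.

## 1 Introduction

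Devices that share a channel commonly resolve collisions by backing off: after a failed transmission, each waits for a random time and tries again [17]. Most of the theory assumes that every packet fits in one slot. When lengths differ, a collision is lopsided, because one short packet can ruin a long one. A group of short packets that is spread thinly over time uses little of the channel, yet leaves no room for anything longer.

Here, we determine the cost of this effect for a batch of packets, up to the constant in an exponent.

**Formal Model.** We use the simple channel of Bender, Fineman, and Gilbert [5]. Time consists of ***slots*** $0,1,2,\dots$. A ***batch*** of $n$ packets is present at time $0$. Each packet has a positive integer ***size***, and the sum of the sizes is the ***volume*** $V$.

An ***attempt*** by a packet of size $z$ occupies $z$ consecutive slots. It ***succeeds*** if no other packet transmits in any of these slots, and the packet then leaves. Otherwise it ***fails***. The packet learns the outcome when the attempt ends, and it receives no other feedback. It cannot listen to the channel, abort an attempt, or split itself.

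A ***protocol*** is any randomized rule for choosing attempts. Unless stated otherwise, a packet knows only its own size and the time. The ***makespan*** is the number of slots that pass before the last packet has succeeded. It is always at least $V$.

**Background.** For unit sizes, Bender et al. [4] determined the makespan of several windowed backoff algorithms. The optimal bound of $O(n)$ is attained by Sawtooth Backoff [10, 12].

For arbitrary sizes, Bender, Fineman, and Gilbert [5] proved three results. Binary exponential backoff has makespan $V2^{\Theta(\sqrt{\log n})}$, and a variant of it has makespan $O(V\log V)$, both with high probability in $n$. Their *size-hashed backoff* has makespan $O(V\log^3\log V)$, with error probability polynomially small in $\log V$. We know of no later improvement, and of no superlinear lower bound on the expected makespan of arbitrary protocols.

Zhou, Calvert, and Young [20] revisited the unit-size analyses, and closed by asking whether their treatment extends to packets of different sizes. This raises a more basic question: *is linear makespan possible at all when sizes differ?*

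**Our Goal.** We seek the best expected makespan over all protocols. We show (1) that the overhead beyond $V$ can be made smaller than any fixed iterate of the logarithm, and (2) that it cannot be made constant.

### 1.1 Our Results

Write $f^{(i)}$ for the $i$-fold iterate of $f$, and $\lg$ for $\log_2$. Define

$$A_1(x)=2x,\qquad A_{k+1}(x)=A_k^{(x)}(1),\qquad \alpha(n)=\min\{k\ge1: A_k(k)\ge n\}.$$

Thus $A_2(x)=2^x$, and $A_3(x)$ is a tower of $x$ twos. Let $\log^* z$ be the least $k\ge 1$ with $A_3(k)\ge z$.

Our algorithm, Nested Sawtooth (NST), is specified in Section 6.1.

**Theorem 1.** *On every batch, the expected makespan of NST is at most $V\cdot 2^{O(\alpha(n))}$. For every $r\ge1$, its makespan is at most $V\cdot2^{O(\alpha(n))}\cdot r\lg^2(2r)$ with probability at least $1-2^{-r}$.*

At the error probability of size-hashed backoff, Theorem 1 gives makespan $V(\log\log V)^{1+o(1)}$. For error polynomially small in $n$, we do not claim to improve the $O(V\log V)$ bound of [5].

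The exponential dependence on $\alpha(n)$ is necessary.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all integers $n\ge1$ and $V\ge2n$. There is a distribution on batches of $n$ packets and volume $V$ on which every protocol has makespan at least $cV\cdot2^{c\,\alpha(n)}$ with probability at least $2/3$. This remains true if the packets know $n$ and $V$, carry the identifiers $1,\dots,n$, and share random bits.*

Together, the theorems show that the optimal worst-case expected makespan is $V\cdot2^{\Theta(\alpha(n))}$ as $n\to\infty$, for $V\ge 2n$. The obstruction requires packets that are almost as large as the whole batch.

**Theorem 3.** *If every packet has size at most $V/\log^*V$, then the expected makespan of NST is $O(V)$.*

Our constants are very large, and we make no attempt to optimize them.

### 1.2 Related Work

**Backoff Algorithms.** A survey is given in [3]. For unit packets with acknowledgement-only feedback, superlinear lower bounds are known when packets wake at different times and lack a global clock [7, 9]. Backoff protocols are also known to be unstable under Poisson arrivals [11]. These results exploit arrival times, whereas our packets all start together and only their sizes are adversarial. Another line of work accounts for the extra time lost in collisions [2, 6].

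**Techniques.** Grouping packets by size and hashing the groups to regions of time is the idea behind size-hashed backoff [5]. We combine it with sawtooth windows [10, 12], random initial delays [15], and schedules with small pairwise intersections, as in superimposed codes [13]. Our new ingredient is a way for many groups of *unknown* volumes to share the channel with constant overhead. Applying it recursively follows a pattern familiar from other inverse-Ackermann bounds [1, 19].

Our hard batch grows like the nested intervals that Kojman and Shelah use for regressive Ramsey numbers [14]. Its branching has a $1/k$ tail, the type of distribution that is hard for online bidding [8]. One step of its analysis is a discrete relative of Russo's formula [18].

## 2 Analysis for Monotonicity

### 2.1 Preliminaries

We use two standard facts.

**Fact 1.** *$A_k(x)$ is increasing in $x$ and nondecreasing in $k$. Also, $A_k^{(i)}(x)\le A_{k+1}(x+i)$.*

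The last inequality follows by applying $A_k^{(i)}$ to $x\le A_{k+1}(x)$.

**Fact 2.** *Suppose that items of weight at most $S$ are selected independently, and that the expected selected weight is at most $\mu$. Then the selected weight exceeds $2\mu$ with probability at most $S/\mu$.*

This is Chebyshev's inequality, since the variance is at most $S\mu$.

### 2.2 Adding Packets Never Helps

A packet that is still present has received nothing but failures. So, once its random bits are fixed, it has a fixed ***schedule***: a sequence of disjoint intervals, which it attempts in order until one succeeds. Given the schedules, each finite set of packets determines a ***run***. The following observation is folklore.

**Lemma 1.** *Fix all schedules, and let $Y\subseteq Y'$. Every attempt made in the run on $Y$ is also made in the run on $Y'$. No packet of $Y$ succeeds earlier in the run on $Y'$ than in the run on $Y$.*

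*Proof.* We use induction on the first slot $t$ of an attempt. Suppose that a packet makes this attempt in the run on $Y$. Each of its earlier attempts overlapped an attempt by another packet, and all of these attempts began before $t$. By induction, they are all made in the run on $Y'$. So the earlier attempts fail there too, and the attempt at $t$ is made.

It follows that every attempt that fails in the run on $Y$ fails in the run on $Y'$, which gives the second claim. ∎

## 3 Bounding Remaining Packets

This section gives the main tool for our algorithm. A ***routine*** is a protocol whose attempts are confined to a fixed number of slots, called its ***length***. Each packet taking part has a ***weight***, which is a power of two at least as large as its size. Guarantees for a routine assume that no other packets transmit during its slots. Every execution uses fresh random bits.

**Intuition for Our Approach.** Suppose that we can handle each of $m$ groups of packets when it is alone. If each group ran its own sawtooth, the total time used would be linear. However, nobody knows how much time each group needs.

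We therefore overbook the channel. Every window of every group receives a reserved set of slots, and these sets overlap. The reservations for windows that a group never reaches stay silent, and the others overlap only mildly. Finally, we stagger the starting times of the packets, so that all windows are in progress at once.

**Lemma 2.** *Let $m\ge2^{13}$ be a power of two, and let $q=m^2$. Suppose that packets of weight at most $S$ are divided into $m$ groups, and that each packet knows its group. Suppose that each group has a routine of length $L$ that finishes any set of its packets of total weight at most $U$, with error probability at most $S/U$.*

*Then there is a routine of length $2q^3L$ that finishes any set of packets of total weight at most $q^3U/256$, with error probability at most $8q^3S/U$.*

*Proof.* Let $\ell=\lg q$. Since $m\ge 2^{13}$, we have $m(4+\ell^2)\le q/8$.

**The routine.** A ***frame*** consists of $L$ slots, and a ***period*** consists of $q^2$ frames. There are $2q$ periods, numbered from $0$. Identify the frames of each period with the points of the affine plane $\mathbb F_q^2$.

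A ***step*** is a pair $(j,i)$ with $0\le j<\ell$ and $0\le i<j+\ell$. Its ***width*** is $\max\{1,2^{j-i}\}$. Order the steps lexicographically, and call those with first coordinate $j$ ***phase*** $j$. There are at most $2\ell^2$ steps.

Since $2\ell^2m\le q$, we can give each pair (group, step) its own direction in the plane. If the step has width $w$, the ***lane*** of the pair is a fixed union of $w$ parallel lines in that direction. A lane of width $w$ has $wq$ frames. Two different lanes, of widths $w$ and $w'$, share exactly $ww'$ frames.

Each packet independently picks a uniform ***cohort*** $t\in\{0,\dots,q-1\}$. Starting in period $t$, it performs one step per period, and it stops upon success. In the last step of a phase, it runs its group's routine in every frame of the lane. In any other step, it runs this routine in one uniformly random frame of the lane. In a given period, each lane is used by at most one cohort.

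**Active lanes.** Let $W_g$ be the total weight of group $g$. Let $j(g)$ be the least $j\ge0$ with $2^j\ge4W_g/(q^2U)$. Then

$$\sum_g2^{j(g)}\le\sum_g\Big(1+\frac{8W_g}{q^2U}\Big)\le m+\frac q{32},$$

and in particular $j(g)<\ell$. Call a lane of group $g$ ***active*** if its phase is at most $j(g)$. The widths in phase $j$ sum to at most $2^{j+1}+\ell$. So the total width of all active lanes is at most

$$\sum_g\big(2^{j(g)+2}+\ell^2\big)\le\frac q8+m(4+\ell^2)\le\frac q4 .$$

Call a frame ***clean*** if it lies in exactly one active lane. By the intersection property, at least $3/4$ of the frames of each active lane are clean.

**Progress.** We show that, unless one of the bad events below occurs, every cohort of group $g$ finishes by the end of phase $j(g)$. We proceed period by period. While no bad event has occurred, only active lanes carry packets, so the packets that use a clean frame have it to themselves.

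Fix a group $g$ and a cohort, and write $j=j(g)$ and $y_i=2^{j-1-i}qU$. The expected weight of the group's packets in this cohort is $W_g/q\le y_0/2$. The first bad event is that this weight exceeds $y_0$. By Fact 2, it has probability at most $4S/(qU)$.

Suppose that weight at most $y_i$ remains before step $(j,i)$, where $i<j+\ell-1$. Note that $y_i\ge2U$. The lane has at least $2^{j-i}q$ frames, so each frame receives expected weight at most $U/2$. The frames that are not clean receive expected weight at most $y_i/4$ in total. The bad events for this step are:

- A clean frame receives weight more than $U$. This has probability at most $2S/U$ per frame.
- The group's routine errs in a clean frame that received weight at most $U$. This has probability at most $S/U$ per frame.
- The frames that are not clean receive weight more than $y_i/2$. This has probability at most $2S/U$.

If none occurs, weight at most $y_{i+1}$ remains. Hence weight at most $y_{j+\ell-1}=U$ remains before the last step of the phase. All of these packets have finished by the end of the first clean frame of that step, unless the routine errs in that frame, which we also count as a bad event.

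**Error probability.** There are $mq$ pairs (group, cohort), at most $2q^3$ clean frames over all periods, and at most $2\ell$ steps in a phase. A union bound over the first bad event gives

$$\big(4m+6q^3+4\ell mq\big)\frac SU\le\frac{8q^3S}{U}.\qquad∎$$

## 4 Bounding Successful Packets

We now develop the tools for the lower bound. An ***aligned interval*** of length $2^a$ is a set of slots of the form $[i2^a,(i+1)2^a)$. Two aligned intervals are either disjoint or nested.

Every packet in this section has size $2z$ for some power of two $z$, and we call $z$ its ***mass***. Each of its attempts contains an aligned interval of length $z$. The first such interval is the ***core*** of the attempt.

### 4.1 A Tree of Packets

Let $M=2^{1000}$, and fix $d\ge1$. Each node $u$ of our tree has a ***height*** $h$, a ***nominal mass*** $v$, and a ***resolution*** $x$. Both $v$ and $x$ are powers of two. The ***blocks*** of $u$ are the aligned intervals of length $S(u)=v/x$. Let $\sigma(u)$ be the smallest mass of a packet under $u$.

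- A node of height $0$ is a leaf. It holds $x$ packets, each of mass $S(u)$.
- A node of height $h\ge1$ has $Mb$ ordered children, where $b=x^3$. Each child has height $h-1$ and nominal mass $v/b$. The first child has resolution $x^5$. The resolution of each later child is chosen so that its block length is $\sigma(c)$, where $c$ is the preceding child.

The root has height $d$ and resolution $M^{d+1}$. Its nominal mass will be chosen large enough that $\sigma(\text{root})\ge1$. The following properties hold by induction.

- All masses under $u$ lie between $\sigma(u)$ and $S(u)$, and they sum to $M^hv$.
- Every child of $u$ has resolution at least $x^5$ and block length at most $S(u)$.
- If a child $c$ precedes its sibling $c'$, then $\sigma(c)\ge S(c')$.

The ratio $v/\sigma(u)$ equals $g_h(x)$, where

$$g_0(x)=x,\qquad g_{h+1}(x)=x^3\,g_h^{(Mx^3)}(x^5).$$

We defer the following estimate to Appendix B.

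**Lemma 3.** *For $d\ge1$ and $x=M^{d+1}$, we have $x\,g_d(x)\le A_{2d+4}(2d+4)$.*

A ***sample*** of $u$ is a random sequence $X$ of leaves under $u$. We also regard it as the set of packets in these leaves. The sample of a leaf is the leaf itself.

For an internal node, list the children in uniformly random order $c_1,c_2,\dots$, and draw an independent sample $X_i$ of each $c_i$. Independently, draw $K\in\{b,\dots,Mb\}$ with

$$\Pr[K\ge k]=b/k\qquad(b\le k\le Mb).$$

Then $X$ is the concatenation $X_1X_2\cdots X_K$. This distribution is chosen so that

$$k\Pr[K=k]=\frac b{k+1}\le\Pr[K\ge k]\qquad(b\le k<Mb).\tag{1}$$

Inequality (1) fails at $k=Mb$, so we disregard successes in that case. In the sample of a leaf, all packets are ***counted***. In the sample of an internal node, a packet is counted if $K<Mb$ and it is counted in its own $X_i$.

**Lemma 4.** *A sample of a node with height $h$ and nominal mass $v$ has expected mass at most $695^hv$. Its expected counted mass is at least $692^hv$.*

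*Proof.* We have $\mathbb E[K]\le b(1+\ln M)\le695b$, and

$$\mathbb E\big[K\cdot\mathbf 1[K<Mb]\big]=\sum_{k=b}^{Mb-1}\frac b{k+1}\ge b\ln(M/2)\ge692b.$$

The claims follow by induction on $h$. ∎

### 4.2 A Potential Function

Fix an arbitrary schedule for every packet in the tree. Consider a node $u$, a block $B$ of $u$, and a set $E$ of tree packets that are not under $u$. We call $E$ the ***environment***. For a set $Y$ of packets under $u$, we define three quantities from the run on $E\cup Y$.

- A slot of $B$ is ***new*** if it lies in the core of an attempt made by a packet of $Y$, but lies in no core of an attempt made in the run on $E$ alone. Let $N(Y)$ be the number of new slots.
- A slot of $B$ is ***free*** if the aligned interval of length $\sigma(u)$ containing it meets no core of an attempt made by a packet of $E$. Let $F(Y)$ be the number of free slots.
- When some packets of $Y$ are designated as counted, let $s(Y)$ be the number of slots of $B$ that lie in cores of their successful attempts.

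By Lemma 1, as $Y$ grows, the set of new slots grows and the set of free slots shrinks.

A successful attempt meets no other attempt in its own run. By Lemma 1, it also meets no attempt in the run on $E$. So every slot counted by $s$ is both new and free, and $s\le\min\{N,F\}$. For $y>0$, define

$$\Phi_y=\frac{2\sqrt y\,s^2}{N+yF},$$

with $\Phi_y=0$ when $s=0$. When $s>0$, the AM–GM inequality gives $\Phi_y\le s^2/\sqrt{NF}$. Therefore,

$$\Phi_y\le s\le N.\tag{2}$$

The next lemma is where the differences in size are used.

**Lemma 5.** *Let $Y=Y_1\cup\dots\cup Y_k$, where the sets $Y_i$ lie under distinct children $c_i$ of $u$. For a block $B'\subseteq B$ of $c_i$, let a superscript $(i,B')$ denote a quantity for the node $c_i$, the block $B'$, the environment $E\cup(Y\setminus Y_i)$, and the set $Y_i$, with the same packets counted. Then:*

*(a) $\displaystyle\Phi_y(Y)\le\sum_{i}\sum_{B'}\Phi_y^{(i,B')}$ for every $y>0$.*

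*(b) $\displaystyle\sum_{B'}N^{(k,B')}\le N(Y)-N(Y\setminus Y_k)$.*

*Proof.* The quantities for $Y$ and for all pairs $(i,B')$ come from the same run, on $E\cup Y$. A slot that is new for $(i,B')$ is new for $Y$, by Lemma 1. A slot that is free for $(i,B')$ is free for $Y$, because $\sigma(c_i)\ge\sigma(u)$ and the environment of $c_i$ contains $E$.

A slot that is new for $(k,B')$ lies in no core in the run on $E\cup(Y\setminus Y_k)$. So it is not new for $Y\setminus Y_k$. This proves (b).

For (a), call a pair ***live*** if $s^{(i,B')}>0$. We claim that different live pairs have disjoint sets of new slots, and disjoint sets of free slots. This is clear for two pairs with the same $i$.

Suppose that $c_i$ precedes $c_j$ among the children of $u$, and that $(j,B')$ is live. Then some slot $t\in B'$ lies in the core of a successful attempt from $Y_j$. Since $\sigma(c_i)\ge|B'|$, any aligned interval of length at least $\sigma(c_i)$ that meets $B'$ contains $t$. Such an interval cannot be the core of an attempt made by $Y_i$, because the attempt at $t$ succeeds. It also meets a core from the environment of $c_i$. Hence no slot of $B'$ is new or free for $c_i$, which proves the claim.

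Summing over live pairs $p$, we obtain $\sum_p(N^p+yF^p)\le N(Y)+yF(Y)$ and $\sum_ps^p=s(Y)$. By the Cauchy–Schwarz inequality,

$$s(Y)^2\le\big(N(Y)+yF(Y)\big)\sum_p\frac{(s^p)^2}{N^p+yF^p},$$

which gives (a). ∎

## 5 Inductive Arguments

We give one induction for each bound. The first shows that a constant factor in time buys one more level of the Ackermann hierarchy. The second shows that each level of our tree costs every protocol a constant factor.

In the next lemma only, let $A_0(a)=1$.

**Lemma 6.** *There is a constant $\kappa$ with the following property. For all integers $d\ge0$ and $a\ge1$, and every power of two $S\ge 1$, there is a routine $\Pi_d(S,a)$ of length $\kappa^{d+1}2^aS$ for packets with weights in $(S/2^{A_d(a)},\,S]$. It finishes any set of such packets of total weight at most $2^aS$, with error probability at most $2^{-a}$.*

*Proof.* We use induction on $d$. A routine that is shorter than the stated length is padded with idle slots.

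**Base Case.** For $d=0$, all weights equal $S$, and one run of sawtooth backoff suffices. Appendix A gives the details.

**Induction Step.** Assume that the routines $\Pi_d$ exist. Given $S$ and $a$, set

$$m=2^{13+\lfloor a/24\rfloor},\qquad q=m^2,\qquad U=2^{a+160}S/q^3.$$

Then $m\ge2a$, and $U=2^{a_1}S$ with $a_1=a+82-6\lfloor a/24\rfloor\ge1$. Define $a_{g+1}=a_g+A_d(a_g)$.

For $1\le g\le m$, let group $g$ consist of the packets with weights in $(U/2^{a_{g+1}},\,U/2^{a_g}]$. The group is empty if $U/2^{a_g}<1$. Otherwise, its routine is $\Pi_d(U/2^{a_g},a_g)$. This routine has length $\kappa^{d+1}U$, handles total weight $U$, and errs with probability at most $2^{-a_g}\le S/U$.

The groups cover all weights in $(S/2^{a_{m+1}-a_1},\,S]$. If $d=0$, then $a_{m+1}-a_1=m\ge A_1(a)$. If $d\ge1$, then

$$a_{m+1}-a_1\ge A_d(a_m)\ge A_d^{(m)}(1)=A_{d+1}(m)\ge A_{d+1}(a).$$

So the groups cover the required range.

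Lemma 2 gives a routine that handles total weight $q^3U/256\ge2^aS$. Since $q^6\le2^{156+a/2}$, its error probability is at most

$$8q^3S/U=8q^6/2^{a+160}\le2^{-a/2}.$$

Let $\Pi_{d+1}(S,a)$ execute this routine twice. The error probability is then at most $2^{-a}$. The length is $4q^3\kappa^{d+1}U=2^{162}\kappa^{d+1}2^aS$, so any integer $\kappa\ge2^{162}$ that is large enough for the base case suffices. ∎

We turn to the lower bound.

**Intuition for Our Approach.** For a given state, $\Phi_y$ is largest when $y=N/F$. As children are added, $N$ rises and $F$ falls. So, for any fixed $y$, a constant fraction of the new slots are used up while $N/F$ is far from $y$. During that time, the induction hypothesis for a better value of $y$ gives a stronger bound.

A single child might cause a large jump in $N$. To avoid paying for such a jump, we prove a statement that allows us to stop partway through a sample.

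A family $\mathcal D$ of sets is ***down-closed*** if it is nonempty and contains every subset of each of its members. For a sequence of leaves $X$, let $X^{\mathcal D}$ be its longest prefix whose set of packets belongs to $\mathcal D$. Let $\gamma=79/80$.

**Lemma 7.** *Let $X$ be a sample of a node $u$ with height $h$ and resolution $x$. For all schedules, every environment $E$, every block $B$ of $u$, every $y>0$, and every down-closed family $\mathcal D$ of sets of packets under $u$,*

$$\mathbb E\big[\Phi_y(X)\,\mathbf 1[X\in\mathcal D]\big]\le\gamma^h\,\mathbb E\big[N(X^{\mathcal D})\big]+\frac{|B|}x .$$

*Proof.* We use induction on $h$.

**Base Case.** If $X\in\mathcal D$, then $X^{\mathcal D}=X$. So the case $h=0$ follows from (2).

**Induction Step.** Let $h\ge1$, and assume the lemma for all children of $u$.

*Part 1: three regimes.* Call a set $Y$ of packets under $u$

- ***low*** if $N(Y)\le yF(Y)/4$,
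- ***middle*** if $yF(Y)/4<N(Y)\le4yF(Y)$,
- ***high*** if $N(Y)>4yF(Y)$.

As $Y$ grows, its regime can only move forward in this list. Define

$$\big(R(Y),\,y(Y)\big)=\begin{cases}(4/5,\ y/4)&\text{if $Y$ is low,}\\(1,\ y)&\text{if $Y$ is middle,}\\(4/5,\ 4y)&\text{if $Y$ is high.}\end{cases}$$

Suppose that $s>0$, and put $z=N/(yF)$. Then

$$\frac{\Phi_y}{\Phi_{y/4}}=\frac{2z+1/2}{z+1},\qquad\frac{\Phi_y}{\Phi_{4y}}=\frac{z+4}{2(z+1)}.$$

The first ratio is at most $4/5$ for $z\le1/4$, and the second is at most $4/5$ for $z\ge4$. Hence, in every regime,

$$\Phi_y(Y)\le R(Y)\,\Phi_{y(Y)}(Y).\tag{3}$$

*Part 2: charging the most recent child.* Let $P_k=X_1\cdots X_k$, with $P_0$ empty. In $P_k$, count the packets that are counted in their own $X_i$. Using the notation of Lemma 5 with $Y_i=X_i$ for $i\le k$, define

$$Z_k=\mathbf 1[P_k\in\mathcal D]\;R(P_k)\sum_{B'}\Phi^{(k,B')}_{y(P_k)} .$$

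The pairs $(c_1,X_1),\dots,(c_k,X_k)$ are exchangeable. The event $P_k\in\mathcal D$ and the regime of $P_k$ do not depend on their order. So (3) and Lemma 5(a) give

$$\mathbb E\big[\Phi_y(P_k)\,\mathbf 1[P_k\in\mathcal D]\big]\le k\,\mathbb E[Z_k].$$

No packet of $X$ is counted when $K=Mb$, and $K$ is independent of the $Z_k$. By (1),

$$\mathbb E\big[\Phi_y(X)\,\mathbf 1[X\in\mathcal D]\big]\le\sum_{k=b}^{Mb-1}k\Pr[K=k]\,\mathbb E[Z_k]\le\mathbb E\Big[\sum_{k=1}^KZ_k\Big].\tag{4}$$

Call $k$ a ***transition*** if $P_{k-1}$ and $P_k$ have different regimes. There are at most two transitions. By (2), each $Z_k$ is at most the total mass under one child. Since $v=x|B|$ and $x\ge M^{d+1}$, this mass is

$$\frac{M^{h-1}v}{b}=\frac{M^{h-1}|B|}{x^2}\le\frac{|B|}{4x}.$$

So transitions contribute at most $|B|/(2x)$ to (4).

*Part 3: applying the induction hypothesis.* Let $\mathcal D'$ consist of the members of $\mathcal D$ that are not high. This family is down-closed, since the empty set is low. Put

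$$Q_k=P_k^{\mathcal D},\qquad Q'_k=P_k^{\mathcal D'},$$

$$\Delta_k=N(Q_k)-N(Q_{k-1}),\qquad \Delta'_k=N(Q'_k)-N(Q'_{k-1}).$$

Both differences are nonnegative. Let $I_k$ be the indicator that $P_{k-1}$ is middle and belongs to $\mathcal D$. If $I_k=1$, then $Q_{k-1}=Q'_{k-1}=P_{k-1}$ and $Q'_k\subseteq Q_k$, so $\Delta'_k\le\Delta_k$.

Fix $k$, and condition on $K$, on $c_1,\dots,c_k$, and on $X_1,\dots,X_{k-1}$. Write $\mathbb E_k$ for the conditional expectation. Under this conditioning, $X_k$ is still a sample of $c_k$. We claim that

$$\mathbb E_k\big[Z_k\,\mathbf 1[k\text{ is not a transition}]\big]\le\gamma^{h-1}\,\mathbb E_k\Big[\tfrac45\Delta_k+\tfrac15I_k\Delta'_k\Big]+\frac{|B|}{x^5}.\tag{5}$$

If $P_{k-1}\notin\mathcal D$, then $Z_k=0$ and (5) holds. Otherwise, let $\mathcal C=\mathcal D'$ if $P_{k-1}$ is middle, and let $\mathcal C=\mathcal D$ if it is not. Let $\mathcal D_k$ be the down-closed family of sets $Y$ under $c_k$ with $P_{k-1}\cup Y\in\mathcal C$. The quantity inside the left side of (5) is at most

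$$R(P_{k-1})\sum_{B'}\Phi^{(k,B')}_{y(P_{k-1})}\,\mathbf 1[X_k\in\mathcal D_k].$$

The environment $E\cup P_{k-1}$, the parameter $y(P_{k-1})$, and the family $\mathcal D_k$ are all fixed by the conditioning. Apply the induction hypothesis with these choices to each block $B'\subseteq B$ of $c_k$. The additive terms sum to at most $|B|/x^5$.

By Lemma 5(b), the numbers of new slots of $X_k^{\mathcal D_k}$ in these blocks sum to at most

$$N\big(P_{k-1}\cup X_k^{\mathcal D_k}\big)-N(P_{k-1}).$$

If $P_{k-1}$ is low or high, this difference is $\Delta_k$, and $R(P_{k-1})=4/5$. If $P_{k-1}$ is middle, it is $\Delta'_k\le\frac45\Delta_k+\frac15\Delta'_k$, and $R(P_{k-1})=1$. This proves (5).

*Part 4: summing.* Since $Q_K=X^{\mathcal D}$, we have $\sum_{k\le K}\Delta_k=N(X^{\mathcal D})$. We claim that

$$\sum_{k\le K}I_k\Delta'_k\le\tfrac{15}{16}N(X^{\mathcal D}).\tag{6}$$

This is trivial if $I_k=0$ for all $k\le K$. Otherwise, let $P=P_{k-1}$ for the first $k$ with $I_k=1$. The left side of (6) is at most $N(Q'_K)-N(P)$. The set $Q'_K$ contains $P$ and is not high, while $P$ is middle. Therefore,

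$$N(Q'_K)\le4yF(Q'_K)\le4yF(P)<16N(P).$$

So $N(Q'_K)-N(P)\le\frac{15}{16}N(Q'_K)\le\frac{15}{16}N(Q_K)$, which proves (6).

Now multiply (5) by $\mathbf 1[k\le K]$, take expectations, and sum over $k\le Mb$. Note that $\frac45+\frac15\cdot\frac{15}{16}=\gamma$. The additive terms total at most $Mb|B|/x^5=M|B|/x^2\le|B|/(2x)$. Adding the contribution of the transitions to (4) gives the lemma. ∎

## 6 Bounding Makespan

We now assemble the algorithm and prove the three theorems.

### 6.1 Describing the Backoff Algorithm

NST is a fixed sequence of calls to the routines of Lemma 6. In a call to $\Pi_d(S,a)$, packets of size more than $S$ stay silent. Every other remaining packet takes part. Its weight is the least power of two that is at least its size and is greater than $S/2^{A_d(a)}$.

The calls are arranged in ***epochs*** $e=2,3,\dots$. Epoch $e$ has two parts.

1. Consider, in a fixed order, all integers $d\ge2$ and $i\ge0$ for which
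$$\frac{2^e}{(4\kappa)^{d+1}\,2^i\,(i+1)^2}\ge1 .$$
Let $S$ be the largest power of two not exceeding this quantity, and call $\Pi_d(S,d)$ a total of $2^i$ times.
2. Call $\Pi_4(2^{e-a},a)$ once, where $a$ is the least integer with $a\ge2$ and $A_4(a)>e$. Note that $a\le e$.

In the first part, the calls for a pair $(d,i)$ use at most $2^{e-d}/(i+1)^2$ slots. The second part uses $\kappa^52^e$ slots. So epoch $e$ ends by time $O(2^e)$.

### 6.2 Analysis

*Proof of Theorem 1.* Let $d=\max\{2,\alpha(n)\}$, so that $A_d(d)\ge n$. Consider a call to $\Pi_d(S,d)$ with $S\ge V$. All remaining packets take part, and their total weight is at most

$$2V+n\cdot\frac{2S}{2^{n}}\le3S\le2^dS .$$

By Lemma 6, the call finishes the batch with probability at least $3/4$, whatever happened earlier. Hence, if

$$2^e\ge2V(4\kappa)^{d+1}\,2^i(i+1)^2,$$

then epoch $e$ finishes the batch with probability at least $1-4^{-2^i}$. Taking $i=\lceil\lg r\rceil$ gives the tail bound.

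For the expectation, take $i=0$, and let $e_0$ be the first epoch that satisfies the inequality. Epoch $e_0+t$ is needed with probability at most $4^{-t}$. The expected makespan is therefore $\sum_{t\ge0}4^{-t}\,O(2^{e_0+t})=V\cdot2^{O(\alpha(n))}$. ∎

*Proof of Theorem 2.* The makespan is always at least $V$. So, by choosing $c$ small, we may assume that $\alpha(n)\ge9$. Let

$$d=\lfloor(\alpha(n)-5)/2\rfloor\ge 2,\qquad x=M^{d+1}.$$

Since $2d+4<\alpha(n)$, Lemma 3 gives $M^{d+1}g_d(x)<n$.

**The distribution.** Let $v$ be the largest power of two with $40\cdot695^dv\le V$. Then

$$v>\frac V{80\cdot695^d}\ge\frac n{40\cdot695^d}\ge g_d(x).$$

Build the tree of Section 4.1 with nominal mass $v$ at the root. Its smallest mass is $v/g_d(x)\ge1$, and it holds at most $M^dg_d(x)<n$ packets. Give these packets distinct identifiers from $\{1,\dots,n-1\}$.

Draw a sample $X$ of the root. By Lemma 4, its expected volume is at most $2\cdot 695^dv\le V/20$. So its volume is at most $V/2$ with probability at least $9/10$.

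In that case, we extend $X$ to a batch as follows. For each identifier below $n$ that does not occur in $X$, add a packet of size $1$. Then add packet $n$, with the size that makes the volume exactly $V$. This size is positive because $V/2\ge n$. If the volume of $X$ exceeds $V/2$, use any batch of $n$ packets and volume $V$.

**The counted mass.** Put $\mu=692^{d-1}v$. The root has $K<Mb$ with probability $1-1/M$. Condition on such a value of $K$ and on $c_1,\dots,c_K$. The counted mass of $X$ is then a sum of at least $b$ independent terms. Each is at most $M^{d-1}v/b$, and each has mean at least $\mu/b$ by Lemma 4.

By Chebyshev's inequality, this sum is below half its mean with probability at most $4M^{d-1}v/(b\mu)\le 4M^{d-1}/b$. Since $b=M^{3d+3}$, the counted mass is at least $\mu/2$ with probability at least $9/10$.

**The successful mass.** Take any protocol, and fix all of its random bits, shared and private. Each packet of the tree has a fixed size and identifier, so it now has a fixed schedule that does not depend on $X$.

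Apply Lemma 7 to the root, with $E=\emptyset$, $y=1$, and $\mathcal D$ the family of all sets. For each block $B$, we have $N,F\le|B|$, and so $\Phi_1\ge s^2/|B|$. Since $1/x\le\gamma^d$,

$$\mathbb E[s^2]\le2\gamma^d|B|^2,\qquad\text{and hence}\qquad\mathbb E[s]\le\sqrt2\,\gamma^{d/2}|B| .$$

Let

$$T=v\,\big\lfloor692^{d-1}\gamma^{-d/2}/30\big\rfloor .$$

The first $T$ slots form a union of blocks of the root. So, in the run on $X$, the expected counted mass that succeeds within these slots is at most $\sqrt2\,\gamma^{d/2}T\le\sqrt2\,\mu/30$. By Markov's inequality, this mass is less than $\mu/2$ with probability at least $9/10$.

**Conclusion.** With probability at least $7/10$, the three events above all hold. Then the batch contains $X$, and the run on $X$ is unfinished after $T$ slots. By Lemma 1, so is the run on the batch. This holds for every choice of the protocol's random bits.

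Finally, $V<80\cdot695^dv$ and $\frac{692}{695}\sqrt{80/79}>1.001$. So $T=\Omega(1.001^d\,V)$. Since $d\ge(\alpha(n)-6)/2$, the theorem follows. ∎

*Proof of Theorem 3.* Consider the second part of an epoch with $2^e=tV$, where $t\ge32$.

We first check that $2^a\le4\log^*(2^e)$. This is clear if $a=2$. If $a\ge3$, the minimality of $a$ gives $A_3(A_4(a-2))=A_4(a-1)\le e$, and so $\log^*(2^e)>A_4(a-2)\ge2^{a-2}$.

Also, $\log^*(tV)\le\log^*V+\lceil\lg t\rceil\le(t/4)\log^*V$. Thus $S=2^{e-a}\ge V/\log^*V$, and every remaining packet takes part.

Since $S/2^{A_4(a)}<1$, each weight is at most twice the corresponding size. The total weight is therefore at most $2V\le2^aS$. By Lemma 6, each such epoch finishes the batch with probability at least $3/4$. Summing as in the proof of Theorem 1 gives expected makespan $O(V)$. ∎

## 7 Summary and Future Work

For a batch of packets with different sizes and acknowledgement-only feedback, the optimal worst-case expected makespan is $V\cdot2^{\Theta(\alpha(n))}$ when $V\ge2n$. Linear expected makespan is possible when no packet exceeds a $1/\log^*V$ fraction of the volume.

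Several questions remain. First, the constants in our two exponents are far apart, and the true base of the exponential is open. Second, we have not tried to limit the number of attempts made by each packet, and it would be useful to know how few suffice. Third, our lower bound relies on Lemma 1, which can fail once packets listen to the channel. It would be interesting to find the weakest additional feedback that restores constant throughput.

# Appendix

## A Packets of Equal Weight

We prove the base case of Lemma 6 by the standard sawtooth argument [10, 12, 20]. There are at most $2^a$ packets, each of size at most $S$.

Let $h$ be the least multiple of $3$ that is at least $\max\{a,h_0\}$, where $h_0$ is a sufficiently large constant. Put $H=2^h=O(2^a)$, and divide time into cells of $S$ slots. For $0\le i<2h/3$, window $i$ has $8H/2^i$ cells. These windows are followed by four windows of $H$ cells each. In every window, each remaining packet transmits at the start of a uniformly random cell. The total length is at most $20HS$.

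Suppose that at most $y=H/2^i$ packets enter window $i$. Each fails with probability at most $1/8$. Changing the choice of one packet changes the number of failures by at most $2$.

The bounded differences inequality [16] states that if each of $y$ independent variables can change a function by at most $2$, then the function exceeds its mean by $t$ with probability at most $\exp(-t^2/(2y))$. With $t=3y/8$, more than $y/2$ packets fail with probability at most $\exp(-9y/128)$.

If this never happens, at most $H^{1/3}$ packets reach the last four windows. Each of these windows then contains a collision with probability at most $H^{-1/3}$, given the past. The total error probability is at most

$$h\exp\big(-9H^{1/3}/128\big)+H^{-4/3}\le1/H\le2^{-a}.\qquad∎$$

## B Proof of Lemma 3

We first show by induction that $g_h(x)\le A_{2h+2}(x)$ for all $x\ge M$. This is clear for $h=0$.

For the step, let $k=2h+2$ and $z=A_k^{(Mx^3)}(x^5)$. Iterating $g_h$ never decreases its argument, so the hypothesis applies to every iterate. Thus $g_{h+1}(x)\le x^3z\le z^2\le2^z\le A_k(z)$. By Fact 1, and since $x^5+Mx^3+1\le2^{x-1}\le A_{k+2}(x-1)$,

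$$A_k(z)\le A_{k+1}(x^5+Mx^3+1)\le A_{k+1}\big(A_{k+2}(x-1)\big)=A_{k+2}(x).$$

This completes the induction.

Now let $x=M^{d+1}$ with $d\ge1$. Then $x+2\le A_3(2d+3)\le A_{2d+4}(2d+3)$. Therefore,

$$x\,g_d(x)\le A_{2d+2}(x)^2\le A_{2d+2}^{(2)}(x)\le A_{2d+3}(x+2)\le A_{2d+3}\big(A_{2d+4}(2d+3)\big)=A_{2d+4}(2d+4).\qquad∎$$
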